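# The Cost of Revising Attributes under a Fixed Access Control Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribute-based access control is expected to scale because its rule can stay fixed while an organization grows. The attributes of existing entities, however, may have to be reassigned when a newcomer shows that they were badly chosen. This paper quantifies that cost. We assume that $n$ entities arrive one at a time, and that their access control matrix is generated by a known rule from hidden attributes of $b\ge\log n$ bits. The administrator knows $n$, fixes a rule of her own in advance, and must enforce the matrix exactly after each arrival.

For every rule, we give a randomized, exponential-time strategy that uses $O(b\log n)$ attribute bits per entity and makes $O(bn^{3/2}\log n)$ reassignments in expectation. The exponent $3/2$ is optimal. For a certain rule with $b=n^{o(1)}$, every strategy with at most $b\cdot\mathrm{polylog}(n)$ bits per entity needs $n^{3/2-o(1)}$ reassignments, even if deliberation and computation are free. Already for $b=2\log n$, attribute length and amortized reassignments cannot in general both be polylogarithmic.

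Role-based requirements are easier. Suppose each user and each permission has at most $r$ roles, and the number of access rights is fixed. Then a randomized polynomial-time strategy, deploying a majority rule, uses $O(r^2\log n)$ bits and $O(r^2n\log^3n)$ expected reassignments.

## 1 Introduction

An access control policy has to follow the growth of the organization it protects. When a user or a resource is added, the policy administrator has two tasks. She must decide which accesses to allow, and she must revise the deployed policy to match.

Access control models are designed to keep both tasks small. Role-Based Access Control (RBAC) describes each user and each permission by a set of roles [24]. Attribute-Based Access Control (ABAC) describes each entity by attributes, and decides a request by applying a rule to the attributes of the two parties [16]. The hope is that the rule is written once, after which a newcomer needs only a description of its own.

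Zhang and Fong [28] gave a formal treatment of the first task. They model the administrator as an active learner and measure deliberation by the number of queries. They prove that a heuristic strategy has linear cost when the number of protection domains is bounded, and they propose extending the analysis to models such as ABAC. Their learner may replace the whole policy at no charge.

For ABAC, the charge for replacing the policy is a central issue. Clearances, resource types and project tags are chosen by the administrator to fit the requirements seen so far. Many choices fit the present entities, and few of them may fit the future ones. A newcomer may therefore force her to change the attributes of existing entities. We call the number of such changes the ***revision cost***, and ask:

> *If a short attribute-based policy exists in hindsight, can a short one be maintained with few revisions as the entities arrive?*

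We allow an arbitrary rule over $b$-bit attributes. We also let the administrator design a different rule over longer attributes, provided she does so before the first arrival. Our contributions are as follows.

1. **An upper bound for every rule.** For $b\ge\log n$, attributes of $O(b\log n)$ bits can be maintained with $O(b\sqrt n\log n)$ expected reassignments per arrival, amortized. The same strategy issues $O(k\sqrt n)$ deliberation queries and commits $O(kb\sqrt n)$ errors per arrival, where $k$ is the number of access rights. It runs in exponential time (Theorem 4.4).

2. **A matching lower bound.** For some rule with $b=n^{o(1)}$, every strategy with $b\cdot\mathrm{polylog}(n)$ attribute bits needs $n^{1/2-o(1)}$ reassignments per arrival (Theorem 5.4). We also show that no general strategy keeps both the attribute length and the amortized revision cost polynomial in $b$ and $\log n$ (Theorem 5.5). These bounds hold for every choice of working rule and use no complexity assumption.

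3. **A separation between role-based requirements and general rules.** Matrices with small margin complexity can be maintained cheaply in polynomial time. This includes RBAC policies with few roles per user and per permission. The deployed policy is then a majority rule over Boolean attributes (Theorem 6.3).

A rule is the decoder of an adjacency labelling scheme [17]. The first two results thus give a conversion of every such scheme into one that supports vertex insertions. Its exponent is optimal among conversions that lengthen labels by a polylogarithmic factor.

We review the framework of Zhang and Fong in §2 and define revision cost in §3. The three contributions are proved in §4, §5 and §6. Related work is discussed in §7, and §8 lists open problems.

## 2 Policy Administration as Active Learning: A Review

The definitions in this section come from [28]. We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2.

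**Digraphs.** Fix a set $\Sigma$ of $k$ access rights. An access control matrix is a ***digraph*** $G$ with $E(G)\subseteq V(G)\times\Sigma\times V(G)$. The subgraph induced by $U$ is $G[U]$. The requests between two vertices are recorded by
$$\mathit{adj}_G(u,v)=\{+a\mid (u,a,v)\in E(G)\}\cup\{-a\mid (v,a,u)\in E(G)\}.$$

**Policies.** A ***policy*** consists of a digraph $H$ and a function $\pi:V(G)\to V(H)$. It grants $(u,a,v)$ iff $(\pi(u),a,\pi(v))\in E(H)$. An ***error*** is a request on which the policy and $G$ disagree. If there are no errors, $\pi$ is a ***strong homomorphism***.

**Queries.** A teacher holds $G$. Let $U$ be the set of vertices disclosed so far. The learner has three queries.

- $\mathrm{NVQ}()$ discloses a new vertex and starts a ***round***.
- $\mathrm{CNQ}(u,a,v)$, for $u,v\in U$, tells whether $(u,a,v)\in E(G)$. It models one act of deliberation.
- $\mathrm{HTQ}(H,\pi)$ returns all errors of the policy on $G[U]$.

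**Success criteria.** Criterion **SC-1** requires the submitted policy to have no redundant or unused domains. Criterion **SC-2** requires every round to end with an HTQ that returns no errors.

If $n$ entities fall into $m$ protection domains, the Conservative Learner of [28] issues at most $k+(n-1)(m-1)$ CNQs and commits at most $k(2n+1)(m-1)$ errors. With $\log n$ attribute bits, $m$ can equal $n$, and both bounds become quadratic.

## 3 Policy Revision under a Fixed Rule

**Definition 3.1 (Rule).** A ***rule*** is a finite digraph $H$. Its vertices are called ***profiles***, and its ***width*** is $\log|V(H)|$. A digraph $G$ ***conforms to*** $H$ if there is a strong homomorphism from $G$ to $H$.

A profile is a complete setting of the attributes of an entity. Any condition on two $b$-bit attribute vectors is a rule of width $b$.

**Definition 3.2 (Learner).** A ***learner for $(H,n)$*** is a possibly randomized learner that knows the rule $H$ and the number $n\ge2$ of rounds. Before the first round it selects a ***working rule*** $H'$, which it uses in every HTQ. It must satisfy **SC-2** on every digraph $G$ with vertex set $[n]$ that conforms to $H$, where vertex $t$ is disclosed in round $t$. The ***width*** of the learner is the width of $H'$.

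Write $G_t=G[\{1,\dots,t\}]$. Round $t$ ends with a strong homomorphism $\pi_t$ from $G_t$ to $H'$.

**Definition 3.3 (Revision Cost).** A ***reassignment*** is a pair $(v,t)$ with $v<t$ and $\pi_t(v)\ne\pi_{t-1}(v)$. The ***revision cost*** of a learner is the maximum, over conforming $G$, of the expected number of reassignments.

A few remarks explain these choices.

- The digraph $G$ is fixed before the learner tosses its coins. The strong homomorphism from $G$ to $H$ is never disclosed.
- Fixing $H'$ expresses the premise of ABAC that the rule outlives the arrivals. If the rule could be rewritten for free, it could store the whole matrix.
- A bound on width replaces **SC-1** as the succinctness requirement.
- Unlike [28], we do not require polynomial time. We state the running time of each learner.

There are two naive learners. The first recomputes a strong homomorphism to $H$ in each round. It has the width of $H$ and revision cost $O(n^2)$. The second stores in each profile the adjacency of the entity with all earlier entities. It has revision cost zero and width $O(kn)$, and is just an access control matrix.

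## 4 Speculative Learner

Fix a rule $H$ of width at most $b$, where $b\ge\log n$. Let $\Lambda=V(H)$, $\ell=\lfloor\log n\rfloor$ and $f=b\sqrt n$.

The ***Speculative Learner*** gives each entity $v$ a guessed profile $y_v\in\Lambda$. When entity $t$ arrives, it looks for a profile $x_t$ that describes $t$ correctly against most of the guesses. The remaining entities are patched. Occasionally all guesses are replaced, which may reassign everyone.

The difficulty is to make these replacements rare. The hidden assignment has $nb$ bits, so halving the set of consistent assignments gives no useful bound. We show instead that the true profiles of at most $\sqrt n$ entities suffice to produce adequate guesses. The learner speculates only about those entities.

### 4.1 The Working Rule

A profile of $H'$ consists of an arrival time in $[n]$, two fields $x,y\in\Lambda$, and $\ell+2$ ***slots***, numbered $0,\dots,\ell,\infty$. A slot holds either an element of $\Lambda$ or a blank. The width is $O(b\log n)$.

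A request between two profiles is decided as follows.

- If some slot is non-blank in both, apply $H$ to the contents of the first such slot.
- Otherwise apply $H$, representing the later entity by its $x$ field and the earlier entity by its $y$ field. If the arrival times are equal, deny.

To ***load*** a slot with a set $S$ of disclosed entities, the learner finds any strong homomorphism from $G[S]$ to $H$ and writes it into that slot of the members of $S$. All other entities get a blank. Such a homomorphism exists because $G$ conforms to $H$. To ***clear*** a slot is to load it with $\emptyset$. Every request decided by a slot is therefore decided correctly.

### 4.2 Conjectures

**Definition 4.1 (Conjecture).** A ***conjecture*** is a partial function $\kappa$ from $[n]$ to $\Lambda$. For $v\in[n]$, let
$$\Lambda_\kappa(v)=\{y\in\Lambda\mid \mathit{adj}_H(\kappa(u),y)=\mathit{adj}_G(u,v)\text{ for all }u\in\mathit{domain}(\kappa)\text{ with }u>v\}.$$
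The conjecture is ***feasible*** if all these sets are non-empty. For feasible $\kappa$ and $x\in\Lambda$, let
$$\mathit{loss}_t(\kappa,x)=\sum_{v<t}\ \Pr_{y\in\Lambda_\kappa(v)}\big[\mathit{adj}_H(x,y)\ne\mathit{adj}_G(t,v)\big],$$
where $y$ is uniform.

The learner maintains weights on conjectures. Initially the empty conjecture has weight $w_0(\emptyset)=1$, and all others have weight zero. In round $t$, each $\kappa$ of positive weight is treated as follows.

- If $\mathit{loss}_t(\kappa,x)\le f$ for some $x$, then $\kappa$ ***survives*** and $w_t(\kappa)=w_{t-1}(\kappa)$. Otherwise $w_t(\kappa)=0$.
- In either case, each feasible extension $\kappa[t\mapsto x]$ receives weight $w_{t-1}(\kappa)/(n2^b)$.

The function $w_t$ depends only on $G_t$. Let $W_t$ be the total weight, which is positive by the next proof, and let $q_t=w_t/W_t$.

The learner holds one conjecture $\kappa_t$, starting with $\kappa_0=\emptyset$. In round $t$ it keeps $\kappa_{t-1}$ with probability $\min\{1,\,q_t(\kappa_{t-1})/q_{t-1}(\kappa_{t-1})\}$. Otherwise it draws $\kappa_t$ with probability proportional to $\max\{q_t-q_{t-1},0\}$. This is the usual maximal coupling. By induction $\kappa_t$ has distribution $q_t$, and
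$$\Pr[\kappa_t=\kappa_{t-1}]=\sum_\kappa\min\{q_{t-1}(\kappa),q_t(\kappa)\}.\tag{1}$$
Round $t$ is a ***reset*** if $\kappa_t\ne\kappa_{t-1}$, and is ***ordinary*** otherwise.

**Lemma 4.2.** *The expected number of resets is at most $2+2b\sqrt n$.*

*Proof.* Let $\lambda$ be a strong homomorphism from $G$ to $H$. Build a conjecture $\kappa^*$ by starting from $\emptyset$ and adding $t\mapsto\lambda(t)$ in exactly those rounds where $\mathit{loss}_t(\kappa^*,\lambda(t))>f$. It stays feasible, because $\lambda(v)\in\Lambda_{\kappa^*}(v)$ for all $v$. It survives each round in which it is not extended.

The potential $\sum_{v\in[n]}\ln|\Lambda_{\kappa^*}(v)|$ lies between $0$ and $nb$. An extension multiplies $|\Lambda_{\kappa^*}(v)|$ by $1-p_v$, where $p_v$ is the term for $v$ in the loss. It therefore lowers the potential by at least $\sum_vp_v>f$. Hence there are at most $nb/f=\sqrt n$ extensions, and for every $t$,
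$$W_t\ge(n2^b)^{-\sqrt n}\ge e^{-2b\sqrt n}.$$

Let $\delta_t$ be the $q_{t-1}$-mass of the conjectures that do not survive round $t$. Each conjecture has at most $2^b$ extensions, so $W_t\le W_{t-1}(1-\delta_t+1/n)$. Taking logarithms and summing gives $\sum_t\delta_t\le1+2b\sqrt n$.

Every survivor satisfies $q_t(\kappa)\ge q_{t-1}(\kappa)/(1+1/n)$. By (1), round $t$ is a reset with probability at most
$$1-\frac{1-\delta_t}{1+1/n}\le\delta_t+\frac1n.$$
Summing over $t$ proves the lemma. ∎

### 4.3 Successful Learning

**Algorithm 1: Round $t$ of the Speculative Learner.**

1. Obtain entity $t$ from NVQ. For $x\in\Lambda$, define
$$M(x)=\{v<t\mid \mathit{adj}_H(x,y_v)\ne\mathit{adj}_G(t,v)\}.$$
2. Put each $v<t$ into a sample $S$ independently with probability $\rho=n^{-1/2}$. Use CNQs to find $\mathit{adj}_G(t,v)$ for all $v\in S$.
3. Choose $x_t$ to minimize $|M(x)\cap S|$, and draw $y_t$ uniformly from $\Lambda$. Give entity $t$ the arrival time $t$, the fields $x_t,y_t$, and blank slots.
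4. Issue an HTQ. The errors determine $G_t$, and hence the set $M_t=M(x_t)$.
5. Update the weights and draw $\kappa_t$.
6. If the round is a reset, redraw $y_v$ uniformly from $\Lambda_{\kappa_t}(v)$ for every $v\le t$. Load slot $\infty$ with $[t]$ and clear all other slots.
7. If the round is ordinary, let $i\in\{0,\dots,\ell\}$ be the least empty slot. Load slot $i$ with the union of $\{t\}\cup M_t$ and the sets in slots $0,\dots,i-1$. Then clear slots $0,\dots,i-1$.
8. Issue an HTQ.

Step 7 is the binary counter of Bentley and Saxe [3]. After $j$ ordinary rounds since the last reset, the occupied slots among $0,\dots,\ell$ are the 1-bits of $j$. Since $j\le n$, the counter does not overflow.

**Lemma 4.3.** *The HTQ in step 8 returns no errors.*

*Proof.* Entities that arrived no later than the last reset all lie in slot $\infty$. For each later entity $u$, step 7 keeps $\{u\}\cup M_u$ inside some slot.

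Consider $v\le u$. If they share a slot, all requests between them are decided correctly. Otherwise $u$ arrived after the last reset, $v<u$, and $v\notin M_u$. The field $y_v$ has not changed since round $u$. Thus $\mathit{adj}_H(x_u,y_v)=\mathit{adj}_G(u,v)$, and the decisions are again correct. ∎

### 4.4 Revision Cost and Error Bound

**Theorem 4.4.** *Let $H$ be any rule of width at most $b$, where $b\ge\log n$. The Speculative Learner is a learner for $(H,n)$ of width $O(b\log n)$ and revision cost $O(bn^{3/2}\log n)$. In expectation it issues at most $2kn^{3/2}$ CNQs and commits $O(kbn^{3/2})$ errors.*

*Proof.* The sequence $\kappa_0,\dots,\kappa_n$ depends only on $G$ and on the coins of step 5. Condition on the whole sequence. Consider an ordinary round $t$, with conjecture $\kappa$.

At the start of this round, each $y_v$ is uniform on $\Lambda_\kappa(v)$. For entities present at the last reset, this follows from step 6. For later entities, it follows from step 3, since $\Lambda_\kappa(v)=\Lambda$ for them. The conjecture $\kappa$ survives round $t$. So there is a profile $x^\circ$, depending only on $G$, $t$ and $\kappa$, with $\mathbb E|M(x^\circ)|\le f$.

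Now fix the $y_v$ as well, and let $Z_x=|M(x)\cap S|$. For every $x$,
$$\mathbb E\,e^{-Z_x}=\big(1-\rho(1-1/e)\big)^{|M(x)|}\le e^{-\rho|M(x)|/2}.$$
By Jensen's inequality,
$$\mathbb E\max_x\Big(\frac{\rho|M(x)|}2-Z_x\Big)\le\ln\sum_x\mathbb E\,e^{\rho|M(x)|/2-Z_x}\le\ln|\Lambda|\le b.$$
We have $Z_{x_t}\le Z_{x^\circ}$ and $\mathbb EZ_{x^\circ}=\rho|M(x^\circ)|$. Averaging over the $y_v$ therefore gives
$$\mathbb E|M_t|\le2f+2b/\rho=4b\sqrt n.\tag{2}$$

A reset causes at most $n$ reassignments. An ordinary round reassigns only members of the newly loaded set, which is a union of sets $\{u\}\cup M_u$ from ordinary rounds. Each such set takes part in at most $\ell+1$ loads, because its slot number rises each time. By Lemma 4.2 and (2), the revision cost is at most
$$n(2+2b\sqrt n)+(\ell+1)\,n\,(1+4b\sqrt n).$$

Each round issues at most $2k\rho n$ CNQs in expectation. Step 4 returns at most $2k|M_t|+k\le2kn$ errors. Applying (2) to ordinary rounds and Lemma 4.2 to resets gives the error bound. ∎

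The weights and the loads are computed by exhaustive search, in time exponential in $nb$.

## 5 Unavoidable Revision

We now construct a rule for which no learner of comparable width does substantially better. One access right suffices.

The teacher first introduces objects, and then introduces subjects in phases. Each phase reveals a secret polynomial. In hindsight, the sum of all the secrets can be stored in the objects, one field element each. A subject need only cancel the later secrets, and these have low degree on the objects it is concerned with. Online, however, the newest secret is too large for the profile of a subject. The learner must therefore rewrite objects in every phase.

### 5.1 Restrictions of Reed–Muller Codes

Let $p$ be a prime. The ***Reed–Muller code*** $\mathit{RM}(c,D)$ is the space of functions $\mathbb F_p^c\to\mathbb F_p$ given by polynomials of total degree at most $D$. Its dimension is
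$$F_c(D)=\big|\{\alpha\in\{0,\dots,p-1\}^c\mid \textstyle\sum_i\alpha_i\le D\}\big|.$$
An ***$h$-flat*** is an affine subspace $T$ of dimension $h$. Degree on $T$ is measured in any affine coordinates. For a space $C$ of functions, $C|_T$ is the space of restrictions to $T$. In particular $\dim\mathit{RM}(c,D)|_T=F_h(D)$.

We use two published facts.

- **Fact A** (Delsarte [9]; see also [1]). For prime $p$, every non-zero space of functions $\mathbb F_p^c\to\mathbb F_p$ that is invariant under all invertible affine maps of $\mathbb F_p^c$ equals $\mathit{RM}(c,D')$ for some $D'$.
- **Fact B** (Hoggar [15]). A convolution of non-negative log-concave sequences without internal zeros is log-concave.

The sequence $F_h$ is the convolution of $h$ copies of the indicator of $\{0,\dots,p-1\}$ with the indicator of the non-negative integers. By Fact B, $\ln F_h$ is concave on the non-negative integers.

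The next lemma says that restriction to a random flat does not lower relative dimension on average. Its proof is the symmetrization argument familiar from Harder–Narasimhan filtrations.

**Lemma 5.1.** *Let $1\le h\le c$ and $D\ge0$. Let $C$ be a subspace of $\mathit{RM}(c,D)$, and let $T$ be a uniformly random $h$-flat. Then*
$$\frac{\mathbb E\dim C|_T}{F_h(D)}\ \ge\ \frac{\dim C}{F_c(D)}.$$

*Proof.* Let $\Delta(C)$ be the left side minus the right side. We have $(C+C')|_T=C|_T+C'|_T$ and $(C\cap C')|_T\subseteq C|_T\cap C'|_T$. The dimension formula then gives
$$\Delta(C+C')+\Delta(C\cap C')\le\Delta(C)+\Delta(C').$$
So a sum of two minimizers of $\Delta$ is a minimizer, and the sum $C^*$ of all minimizers is one too.

Invertible affine maps preserve $\Delta$, and hence preserve $C^*$. By Fact A, either $C^*=0$, in which case $\Delta(C^*)=0$, or $C^*=\mathit{RM}(c,D')$ with $0\le D'\le D$.

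In the second case, note that for $x\ge0$,
$$\frac{F_c(x)}{F_h(x)}=\sum_{\alpha\in\{0,\dots,p-1\}^{c-h}}\frac{F_h(x-\sum_i\alpha_i)}{F_h(x)}.$$
Each term is non-decreasing in $x$, by the concavity of $\ln F_h$. Thus $F_c(D')/F_h(D')\le F_c(D)/F_h(D)$, which says that $\Delta(C^*)\ge0$. ∎

### 5.2 A Chain of Secret Spaces

Fix $1\le h\le c$ and $1\le\mu\le D$, and put
$$K=\left\lfloor\frac{F_c(D)}{2p^hF_c(\mu)}\right\rfloor.$$

**Lemma 5.2.** *There are subspaces $\mathit{RM}(c,D)=C_1\supseteq\dots\supseteq C_{K+1}$, and $h$-dimensional linear subspaces $\theta_1,\dots,\theta_K$ of $\mathbb F_p^c$, such that for every $j\in[K]$ and every coset $T$ of $\theta_j$:*

1. *$\dim C_j|_T\ge F_h(D)/2$;*
2. *every member of $C_{j+1}|_T$ has degree at most $D-\mu$.*

*Proof.* For an $h$-dimensional subspace $\theta$, let $Z(\theta)$ consist of the members of $\mathit{RM}(c,D)$ that have degree at most $D-\mu$ on every coset of $\theta$. This space is invariant under translations.

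Choose coordinates in which $\theta$ is spanned by the first $h$ axes, and consider the monomial basis of $\mathit{RM}(c,D)$. A basis monomial lies in $Z(\theta)$ if its degree in the first $h$ variables is at most $D-\mu$. Every other basis monomial has degree less than $\mu$ in the remaining variables. Hence $Z(\theta)$ has codimension at most $p^hF_c(\mu)$.

We define $C_{j+1}=C_j\cap Z(\theta_j)$, choosing the $\theta_j$ in turn. For $j\le K$, the space $C_j$ is invariant under translations, and
$$\dim C_j\ge F_c(D)-(j-1)p^hF_c(\mu)\ge F_c(D)/2.$$
By Lemma 5.1, some $h$-flat $T$ has $\dim C_j|_T\ge F_h(D)/2$. Let $\theta_j$ be the linear subspace parallel to $T$. Translation invariance gives (1) for all cosets of $\theta_j$, and (2) holds by definition. ∎

### 5.3 The Hard Rule

**Proposition 5.3.** *Suppose $n\ge2p^{2c}$. There is a rule $H$, with one access right and width at most $\log n+F_h(D-\mu)\log p$, such that every learner for $(H,n)$ of width at most $F_h(D)/2-1$ has revision cost at least*
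$$\frac{nK}{8p^{h+1}}.$$

*Proof.* We may assume $K\ge1$. Fix the spaces of Lemma 5.2.

*The rule.* There are two kinds of profiles.

- An object profile is a pair $(i,\beta)\in\mathbb F_p^c\times\mathbb F_p$.
- A subject profile is a pair $(T,g)$, where $T$ is a coset of some $\theta_j$ and $g:T\to\mathbb F_p$ has degree at most $D-\mu$.

There is an edge from $(T,g)$ to $(i,\beta)$ iff $i\in T$ and $g(i)=\beta$. There are no other edges. Since $K\le p^c$, both $p^{c+1}$ and $Kp^{c-h}$ are at most $n/2$. So $H$ has at most $np^{F_h(D-\mu)}$ vertices.

*The teacher.* Draw $s_j$ uniformly from $C_j$, independently for $j\in[K]$, and let $\sigma_j=s_1+\dots+s_j$. Put
$$m=\Big\lfloor \frac n{2p^{c+1}}\Big\rfloor\ge\frac n{4p^{c+1}}.$$

The teacher first introduces $m$ objects of each ***type*** $(i,\beta)\in\mathbb F_p^c\times\mathbb F_p$. Then come $K$ phases. Phase $j$ introduces one subject $u_{j,T}$ for each coset $T$ of $\theta_j$. This subject may access exactly the objects of the types $(i,\sigma_j(i))$ with $i\in T$. There are no other edges. The order of arrival is fixed, and any remaining rounds introduce copies of the last subject.

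*The digraph conforms to $H$.* Map each object of type $(i,\beta)$ to the profile $(i,\beta-\sigma_K(i))$. Map $u_{j,T}$ to $(T,(\sigma_j-\sigma_K)|_T)$. The latter is a profile by Lemma 5.2(2), because $\sigma_j-\sigma_K\in C_{j+1}$. The two profiles are adjacent iff $i\in T$ and $\sigma_j(i)=\beta$, as required.

*The cost of one phase.* Fix the coins of the learner, and let $L$ be its width. Condition on $s_1,\dots,s_{j-1}$. This determines the disclosed digraph before phase $j$, and hence the assignment $\pi$ at that time.

Fix a coset $T$ of $\theta_j$. Let $O_T$ be the set of objects of types $(i,\beta)$ with $i\in T$. We compare two families of subsets of $O_T$.

- For $z\in V(H')$, let $A(z)$ be the set of $v\in O_T$ such that $H'$ has an edge from $z$ to $\pi(v)$.
- For $g:T\to\mathbb F_p$, let $B(g)$ be the set of objects of types $(i,g(i))$ with $i\in T$.

Distinct functions $g,g'$ have $|B(g)\,\triangle\,B(g')|\ge2m$. So for each $z$, at most one $g$ has $|A(z)\,\triangle\,B(g)|<m$. There are at most $2^L$ such functions in total.

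By Lemma 5.2(1), $\sigma_j|_T$ is uniform on a set of at least $p^{F_h(D)/2}\ge2^{L+1}$ functions. With probability at least $1/2$, therefore,
$$|A(z)\,\triangle\,B(\sigma_j|_T)|\ge m\qquad\text{for every }z\in V(H').$$

Take $z$ to be the profile of $u_{j,T}$ at the end of phase $j$. The policy has no errors at that time. Hence no object $v$ in this symmetric difference still has the profile $\pi(v)$. The phase thus reassigns at least $m/2$ members of $O_T$ in expectation.

The $p^{c-h}$ sets $O_T$ of a phase are disjoint. Summing over all phases gives at least $Kp^{c-h}m/2\ge nK/(8p^{h+1})$ expected reassignments. Averaging over the coins, some fixed choice of $s_1,\dots,s_K$ attains this bound. ∎

The proof lets the learner see all of $G_t$ in round $t$. The bound therefore holds for any other set of queries about the disclosed entities.

### 5.4 Lower Bounds on Revision Cost

Write $\nu=\log\log n$.

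**Theorem 5.4.** *There is a constant $\varepsilon>0$ with the following property. For all sufficiently large $n$, there is a rule $H$ of width at most $b$, where $\log n\le b\le n^{o(1)}$, such that every learner for $(H,n)$ of width at most $b\,(\log n)^{\varepsilon\log\log n}$ has revision cost at least $n^{3/2-o(1)}$.*

*Proof.* Choose a prime $p$ between $(\log n)/\nu^3$ and twice that number. Set
$$c=\Big\lfloor\frac{\log n-1}{2\log p}\Big\rfloor,\qquad h=p,\qquad \mu=c,\qquad D=p\lfloor p/8\rfloor-p.$$
Then $2p^{2c}\le n$, $p^c=n^{1/2-o(1)}$ and $c/p=\Theta(\nu^2)$. In particular $p^h=n^{o(1)}$. For large $n$ we have $h\le c$ and $D-\mu\ge h$.

*The widths.* Since $e^2<8$,
$$F_h(D)\le\binom{D+h}{h}\le(ep/8)^h\le e^{-h}p^h=e^{-h}F_h(D+hp).$$
So $\ln F_h$ has average slope at least $1/p$ on $[D,D+hp]$. By concavity, the same holds on $[D-\mu,D]$. This gives
$$F_h(D)\ge e^{c/p}F_h(D-\mu).$$

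Let $b=2F_h(D-\mu)\log p$. As $F_h(D-\mu)\ge2^h\ge\log n$, the rule of Proposition 5.3 has width at most $b$. Also $\log n\le b\le2p^h\log p=n^{o(1)}$. The proposition applies to all learners of width up to
$$\frac{F_h(D)}2-1\ \ge\ \frac{b\,e^{c/p}}{4\log p}-1\ =\ b\cdot2^{\Omega(\nu^2)}.$$

*The cost.* We have $D/c=\Theta(p/\nu^2)$, which is less than $p$. Counting exponent vectors with all entries at most $D/c$ gives
$$F_c(D)\ge(D/c)^c=p^{(1-o(1))c}.$$
Moreover $F_c(\mu)\le\binom{2c}{c}\le4^c=p^{o(c)}$. Thus $K=n^{1/2-o(1)}$, and $nK/(8p^{h+1})=n^{3/2-o(1)}$. ∎

For this rule, Theorems 4.4 and 5.4 show that the optimal revision cost is $n^{3/2\pm o(1)}$. This holds at every width from that of the Speculative Learner up to $b\cdot\mathrm{polylog}(n)$.

Other parameters give smaller lower bounds that tolerate a polynomial increase in width.

**Theorem 5.5.** *The following hold for all sufficiently large $n$.*

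1. *There is a rule $H$ of width at most $2\log n$ such that every learner for $(H,n)$ of width at most $Q$ has revision cost at least $Qn$, where $Q=(\log n)^{\Omega(\log\log n/\log\log\log n)}$.*
2. *For each constant $C\ge1$, there is a rule $H$ of width at most $b=n^{\Omega(1)}$ such that every learner for $(H,n)$ of width at most $b^C$ has revision cost at least $b^Cn$. The implied constant and the threshold for $n$ depend on $C$.*

*Proof.* Take $p=2$, $c=\lfloor(\log n-1)/2\rfloor$, $D=h$ and $\mu=h-d$, for integers $1\le d<h$ chosen below. The rule of Proposition 5.3 has width at most $\log n+F_h(d)$. The proposition covers learners of width up to $2^{h-1}-1$.

For $i<h$ we have $\binom c{i+1}/\binom ci\ge(c-h)/h$. Hence
$$\frac{F_c(h)}{F_c(h-d)}\ge\Big(\frac{c-h}h\Big)^d.$$
In both parts, $h\to\infty$ and the right side will be at least $2^{(4-o(1))h}$. Then $K\ge2^{(3-o(1))h}$, and the revision cost is at least $2^hn$.

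For (1), take $d=\lfloor\nu/(2\log\nu)\rfloor$ and $h=\lfloor d\nu/4\rfloor$. Then $\log((c-h)/h)=(1-o(1))\nu$, which gives the required estimate. Also $F_h(d)\le(h+1)^d\le\nu^{2d}\le\log n$. Put $Q=2^{h-1}-1$.

For (2), choose $\delta\in(0,1/2)$ whose binary entropy $\eta$ is less than $1/(C+1)$. Take $h=\lfloor c/(1+2^{4/\delta})\rfloor$ and $d=\lfloor\delta h\rfloor$. Then $((c-h)/h)^d\ge2^{4h-4/\delta}$ and $F_h(d)\le2^{\eta h}$. Since $h=\Theta(\log n)$, the choice $b=2^{h/(C+1)}$ works. ∎

## 6 Geometric Learner

The hard rules of §5 are algebraic. We now show that role-based requirements behave much better. In this section we assume $k\le n$.

**Definition 6.1 (Margin Complexity).** Let $\gamma\ge1$. A digraph $G$ has ***margin complexity at most $\gamma$*** if there are vectors $\xi_u$ and $\zeta_{a,v}$ in a Euclidean unit ball such that $\langle\xi_u,\zeta_{a,v}\rangle\ge1/\gamma$ when $(u,a,v)\in E(G)$, and $\langle\xi_u,\zeta_{a,v}\rangle\le-1/\gamma$ otherwise.

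Taking the $\xi_u$ orthonormal shows that every digraph has margin complexity at most $\sqrt n$. We may therefore assume $\gamma\le\sqrt n$.

The ***Geometric Learner*** obtains $G_t$ in each round, for example from an HTQ. It then computes a canonical system of vectors for $G_t$. We bound only its width and revision cost.

### 6.1 Canonical Vectors

Let $I=[n]\cup(\Sigma\times[n])$ and $N=|I|$. Let $\mathcal K_t$ be the set of symmetric $I\times I$ matrices $X$ satisfying three conditions:

- All eigenvalues are at least $1/4$.
- All diagonal entries are at most $1$.
- For $u,v\le t$ and $a\in\Sigma$, the entry $X_{u,(a,v)}$ is at least $1/(2\gamma)$ if $(u,a,v)\in E(G)$, and at most $-1/(2\gamma)$ otherwise.

These sets are compact and convex, and $\mathcal K_0\supseteq\dots\supseteq\mathcal K_n$. Let $\Gamma$ be the Gram matrix of the vectors in Definition 6.1. Each $\mathcal K_t$ contains a Frobenius ball of radius $\Omega(1/\gamma)$ around $\frac58\Gamma+\frac5{16}\mathrm{Id}$.

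Let $X_t$ minimize the convex function $\Phi(X)=\operatorname{tr}(X\ln X-X)$ over $\mathcal K_t$. On $\mathcal K_0$ the trace is at most $N$, so $-N\le\Phi\le N\ln N$.

**Lemma 6.2.** *For every $Y\in\mathcal K_t$, we have $\|Y^{1/2}-X_t^{1/2}\|_F^2\le\Phi(Y)-\Phi(X_t)$.*

*Proof.* Optimality of $X_t$ gives $\operatorname{tr}((Y-X_t)\ln X_t)\ge0$. Hence
$$\Phi(Y)-\Phi(X_t)\ge\operatorname{tr}(Y\ln Y-Y\ln X_t-Y+X_t).$$
Let $(\alpha_i,y_i)$ and $(\beta_j,x_j)$ be orthonormal eigensystems of $Y$ and $X_t$. The right side equals
$$\sum_{i,j}\langle y_i,x_j\rangle^2\Big(\alpha_i\ln\frac{\alpha_i}{\beta_j}-\alpha_i+\beta_j\Big).$$
The inequality $\ln s\le s-1$, applied at $s=\sqrt{\beta_j/\alpha_i}$, shows that the bracket is at least $(\sqrt{\alpha_i}-\sqrt{\beta_j})^2$. With this replacement, the sum is $\|Y^{1/2}-X_t^{1/2}\|_F^2$. ∎

### 6.2 Revision Cost

**Theorem 6.3.** *Given $n$ and $\gamma$, there is a learner that satisfies **SC-2** on every $n$-vertex digraph of margin complexity at most $\gamma$, using a fixed working rule of width $O(k\gamma^2\log n)$. It makes $O(k\gamma^2n\log^3n)$ reassignments in expectation and runs in expected polynomial time.*

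*Proof.* For $i\in I$, let $z_i(t)$ be column $i$ of $X_t^{1/2}$. These vectors lie in the unit ball, and their Gram matrix is $X_t$. The learner deterministically computes a vector $\hat z_i(t)$ in the unit ball within distance $1/(64\gamma)$ of $z_i(t)$. By Lemma 6.2, it suffices to minimize $\Phi$ to inverse polynomial accuracy. The ellipsoid method does this in polynomial time [12].

*Stored vectors.* Entity $v$ owns the $k+1$ indices $v$ and $(a,v)$. On its arrival, the learner stores the current $\hat z_i$ for each of them. It ***refreshes*** a stored vector, replacing it by $\hat z_i(t)$, whenever the two are more than $1/(16\gamma)$ apart.

Each stored vector is then within $1/(8\gamma)$ of $z_i(t)$. So for every request in $G_t$, the inner product of the two stored vectors has the correct sign and magnitude at least $1/(4\gamma)$.

*Counting refreshes.* Suppose a vector stored in round $t$ is next refreshed in round $t'$. Then $\|z_i(t')-z_i(t)\|>1/(32\gamma)$.

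Let $\ell=\lfloor\log n\rfloor$, and split $(t,t']$ into at most $2(\ell+1)$ dyadic intervals $J$. Write $z_i(J)$ for the increment of $z_i$ over $J$. By Cauchy–Schwarz,
$$\frac1{(32\gamma)^2}\le2(\ell+1)\sum_J\|z_i(J)\|^2.$$
Different refreshes of the same index use different dyadic intervals.

By Lemma 6.2, $\sum_i\|z_i(J)\|^2$ is at most the increase of $\Phi(X_t)$ over $J$. Dyadic intervals of one length are disjoint, and there are $\ell+1$ lengths. The total number of refreshes is therefore at most
$$2(32\gamma)^2(\ell+1)^2N(1+\ln N)=O(k\gamma^2n\log^3n).$$

*Profiles.* Draw $R$ independent Gaussian vectors. Encode each stored vector by the $R$ signs of its inner products with them. The profile of an entity consists of its $k+1$ sign strings. The working rule grants $(u,a,v)$ iff the strings for $u$ and $(a,v)$ agree in more than half of their positions. A profile changes only when one of its vectors is refreshed.

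Two vectors at angle $\varphi$ agree in each position with probability $1-\varphi/\pi$ [10]. Here this probability is on the correct side of $1/2$ by at least $1/(4\pi\gamma)$. The stored vectors do not depend on the Gaussians, and there are at most $kn^3$ pairs of a round and a request. By Hoeffding's inequality, $R=O(\gamma^2\log n)$ makes all decisions correct with probability at least $1-n^{-2}$.

If a decision is wrong, the learner detects this from $G_t$ and redraws the Gaussians until all decisions are correct. No run has more than $n^2$ reassignments, so this event adds at most $1$ to the expectation. ∎

**Corollary 6.4.** *Suppose $G$ is generated by a hidden RBAC policy in which each user holds at most $r$ roles and each permission belongs to at most $r$ roles, for a known $r\ge1$. Then the Geometric Learner has width $O(kr^2\log n)$ and makes $O(kr^2n\log^3n)$ expected reassignments, whatever the total number of roles.*

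*Proof.* Let $\chi_u$ and $\chi_{a,v}$ be the indicator vectors of the roles of user $u$ and permission $(a,v)$. The request is granted iff $\langle\chi_u,\chi_{a,v}\rangle\ge1$. The vectors
$$\xi_u=\frac{(\chi_u,\,1)}{\sqrt{r+1}},\qquad \zeta_{a,v}=\frac{(\chi_{a,v},\,-1/2)}{\sqrt{r+1}}$$
show that the margin complexity is at most $2(r+1)$. ∎

## 7 Related Work

### 7.1 Policy Administration and Policy Mining

The protocol and the view of the administrator as a learner are due to Zhang and Fong [28]. We add a charge for changing the deployed policy, and we treat arbitrary rules, for which the number of domains need not be small.

Policy mining constructs a policy from a given matrix and, for ABAC, from given attributes [27]. Vaidya et al. [26] seek a role set that stays close to a deployed one. Masoumzadeh et al. [22] study conversion between rule languages. These works concern a single construction or migration. Revision cost accumulates over a sequence of arrivals whose future is unknown.

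### 7.2 Dynamic Labelling Schemes

Adjacency labelling was developed by Kannan, Naor and Rudich [17]. When labels may never change, linear label length is needed for ancestry in trees [7] and for adjacency in planar and interval graphs [8]. Schemes that permit relabelling are known for particular classes, such as sparse graphs [6] and line graphs [23]. General conversions from static to dynamic schemes are known for trees [19, 20].

We know of no earlier conversion for arbitrary adjacency labelling schemes with the guarantees of Theorem 4.4, and of no matching lower bound. Static labels obtained from randomized protocols are studied in [13]. Theorem 6.3 maintains labels of that kind under insertions.

### 7.3 Online Learning and Coding Theory

Online learning of a binary relation goes back to Goldman, Rivest and Schapire [11]. Herbster et al. [14] bound prediction mistakes in terms of margin complexity. A mistake bound does not by itself bound revision cost, since one mistake may change the representation of every entity.

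Several ingredients of our proofs are borrowed. The potential in Lemma 4.2 is a halving argument [21]. The conjectures adapt the experts of Ben-David et al. [2], and following an expert lazily is standard [5]. Lemma 6.2 combines standard properties of projections in von Neumann divergence [25]. Entropic projections have been used to limit changes in online covering and packing problems [4]. The dyadic decomposition in §6 is that of the Rademacher–Menshov inequality.

The use of flats in §5 is inspired by local decoding [18] of Reed–Muller codes. Our application needs more than local decodability: the secret revealed on a flat must be much larger than the description of everything that interferes with it. Lemma 5.2 supplies this gap.

## 8 Conclusion and Future Work

We measured the cost of keeping attributes correct under a fixed rule. Two lessons follow.

1. *A policy that is short in hindsight need not be cheap to maintain.* For rules of width $n^{o(1)}$, with a polylogarithmic allowance in width, the worst-case revision cost has exponent exactly $3/2$. Free deliberation and free computation do not lower it.
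2. *Structure in the requirements can remove this cost.* Role-based requirements with polylogarithmically many roles per user and per permission need only polylogarithmic amortized revision. This holds for a fixed number of rights, provided the administrator may deploy a majority rule.

Several questions remain open. (1) For rules of width $O(\log n)$ and learners of polylogarithmic width, our bounds on amortized revision cost are slightly superpolylogarithmic from below and about $\sqrt n$ from above. (2) We do not know whether the exponent $3/2$ persists when the learner may use width $b^2$. (3) We do not know which rules admit the bounds of Theorem 4.4 in polynomial time. (4) Corollary 6.4 leaves open the revision cost when the working policy must itself be role-based.
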